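# A Short Proof of the Convergence of the Multiple Testing Estimator of Large Sparse Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple testing (MT) estimator of Bailey, Pesaran and Smith keeps a sample correlation only if its absolute value exceeds $c_p(N)/\sqrt T$, where $c_p(N)=\Phi^{-1}(1-p/(2f(N)))$. This paper gives an elementary proof that its spectral norm error is $O_p(m_Nc_p(N)/\sqrt T)$, where $m_N$ is the largest number of non-zero correlations in a row. The observations are i.i.d. over time, and $\liminf \ln f(N)/\ln N$ must exceed $\kappa_{\max}$, a bound on the fourth cross moments of uncorrelated pairs. The margins are either sub-Gaussian with $\ln N=o(T)$, or have at least six bounded moments with a polynomial restriction on $N$. No distributional expansion is used. Frobenius norm and support recovery results follow when the non-zero correlations are not too small. Examples show that the factor $c_p(N)$, the strict inequality and, under finite moments, a restriction on $N$ cannot be dispensed with.

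**JEL Classifications:** C13, C58

**Keywords:** Sparse correlation matrices, Multiple testing, Thresholding, Spectral norm

## 1 Introduction

When the number of series, $N$, is large relative to the number of observations, $T$, small errors in the sample correlations accumulate into a large error in the matrix. If most population correlations are zero, thresholding offers a remedy.

Bickel and Levina (2008) and El Karoui (2008) established spectral norm consistency of thresholded covariance matrices, and Cai and Zhou (2012) obtained minimax rates. The Bickel–Levina argument is short, but it needs a sufficiently large threshold constant, so it does not settle the behaviour of a prescribed critical value. Cai and Liu (2011) allow an explicit constant for studentised entries, and under exponential tails they assume $\ln N=o(T^{1/3})$. In the notation used here, their constant corresponds to $\ln f(N)/\ln N=2\kappa_{\max}$. Jurczak (2014) identifies the critical constant for Kendall's tau under Gaussianity and Frobenius loss, using a sharp large deviation expansion.

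Bailey, Pesaran and Smith (2015, 2019, hereafter BPS) choose the threshold by a multiple testing rule. The analysis in their supplement rests on expansions of the mean and variance of a sample correlation, an Edgeworth series for its distribution, convergence of truncated moments, and separate tail estimates for zero and non-zero correlations.

This paper replaces those steps by one exponential inequality, obtained from Taylor's formula and Markov's inequality. Applied to single products, it controls the size of every error. Applied to sums of a few products, it controls the number of false rejections in every row. A row sum then bounds the spectral norm. The proof is self-contained.

The row-sum bound follows Bickel and Levina (2008), and truncating inside an exponential moment goes back to Fuk and Nagaev (1971). Counting tuples to bound the upper tail of a count is also a standard device. I have not seen it combined with a Bessel-type inequality as in Lemma 3, which is what allows the condition $\liminf\ln f(N)/\ln N>\kappa_{\max}$ without further restrictions on the dependence between series.

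*The statement being proved.* I had access to the supplementary appendices and abstracts of BPS, but not to the main text. I have reconstructed their main result, Theorem 1 on the spectral norm, from these sources and from memory, and could not compare the hypotheses word for word. As I recall it, the journal version gives the rate $O_p(m_Nc_p(N)/\sqrt T)$, which is the rate proved here. As I recall the working paper, it asserts an expected error of order $m_N/\sqrt T$. I do not prove that stronger assertion, because it is false even for Gaussian data, as Proposition 1(a) shows.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The lemmas are in Appendix A and the remaining proofs in Appendix B.

**Notation.** Limits are taken along a sequence on which $N,T\to\infty$, and inequalities are asserted for all sufficiently large $N$. Constants $C$ and $c$ are positive, may change between lines, and do not depend on $N$, $T$ or the indices of the series. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A bar over a series denotes its average over $t=1,\dots,T$.

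## 2 The multiple testing (MT) estimator

Let $\mathbf x_t=(x_{1t},\dots,x_{Nt})'$ have positive finite variances and correlation matrix $\mathbf R=(\rho_{ij})$. Let $y_{it}$ be $x_{it}$ standardised to have mean zero and variance one. Sample correlations are invariant to location and scale, so they can be written as

$$
\hat\rho_{ij}=\frac{\hat\sigma_{ij}}{\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}},\qquad \hat\sigma_{ij}=\overline{y_iy_j}-\bar y_i\bar y_j ,
$$

with $\hat\rho_{ij}=0$ if the denominator vanishes. The MT estimator $\tilde{\mathbf R}=(\tilde\rho_{ij})$ has unit diagonal and off-diagonal entries

$$
\tilde\rho_{ij}=\hat\rho_{ij}\,I(|\hat\rho_{ij}|>\tau),\qquad \tau=\frac{c_p(N)}{\sqrt T},\qquad c_p(N)=\Phi^{-1}\Big(1-\frac{p}{2f(N)}\Big).
$$

Call $(i,j)$ a *false positive* if $\rho_{ij}=0$ and $\tilde\rho_{ij}\ne0$. Put

$$
m_N=\max_i\sum_{j=1}^NI(\rho_{ij}\neq0),\qquad \rho_{\min}=\min_{\rho_{ij}\ne0}|\rho_{ij}|,\qquad \ell=\sqrt{\frac{\ln N}{T}}.
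$$

**Assumption 1** *The vectors $\mathbf x_1,\dots,\mathbf x_T$ are i.i.d., with a law that may depend on $N$. For a constant $\kappa_{\max}>0$, $E(y_{it}^2y_{jt}^2)\le\kappa_{\max}$ whenever $\rho_{ij}=0$.*

**Assumption 2** *One of the following holds, uniformly in $i$ and $N$, for a constant $K$.*

*(a) $E\exp(\eta y_{it}^2)\le K$ for some $\eta>0$, and $\ln N=o(T)$. In this case put $\pi_N=0$.*

*(b) $E|y_{it}|^{2s}\le K$ for some $s\ge3$, and $\pi_N=NT\ell^{s}\to0$.*

**Assumption 3** *The level $p\in(0,1)$ is fixed, and $\delta=\liminf \ln f(N)/\ln N$ lies in $(0,\infty]$.*

Under either part of Assumption 2, sixth moments are bounded and $\ell\to0$. Since $\Phi^{-1}(1-u)\sim\sqrt{2\ln(1/u)}$ as $u\to0$, Assumption 3 gives

$$
\liminf \tau/\ell=\sqrt{2\delta},\qquad\text{and in particular}\quad \ell=O(\tau). \tag{1}
$$

### 2.1 Theoretical properties of the MT estimator

Fix any $\theta$ with $0<\theta<\delta/\kappa_{\max}$, and define

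$$
M_N=m_N+N^{1-\theta}.
$$

The leading case is $\delta>\kappa_{\max}$. One can then take $\theta=1$, so that $M_N\le 2m_N$.

**Theorem 1 (Convergence under the spectral norm)** *Under Assumptions 1–3,*

$$
\|\tilde{\mathbf R}-\mathbf R\|=O_p\Big(\frac{M_N\,c_p(N)}{\sqrt T}\Big).
$$

*In particular, if $\delta>\kappa_{\max}$, the error is $O_p(m_Nc_p(N)/\sqrt T)$. If $\pi_N=O(N^{-2})$, as is always the case under Assumption 2(a), the same rates hold for $E\|\tilde{\mathbf R}-\mathbf R\|$.*

**Theorem 2 (Convergence under the Frobenius norm)** *Suppose that Assumptions 1–3 hold and that $\rho_{\min}\ge(1+\gamma)\tau$ for a fixed $\gamma>0$. Then*

$$
\|\tilde{\mathbf R}-\mathbf R\|_F=O_p\big(\sqrt{M_NN/T}\big),
$$

*which is $O_p(\sqrt{m_NN/T})$ if $\delta>\kappa_{\max}$. If $\pi_N=O(N^{-2})$, the same rates hold for $E\|\tilde{\mathbf R}-\mathbf R\|_F$.*

**Theorem 3 (Support recovery)** *Suppose that Assumptions 1–3 hold and that $\rho_{\min}/\tau\to\infty$. With probability tending to one, every non-zero correlation is retained. The proportion of zero correlations that are false positives is $O_p(N^{-\theta})$. If $\delta>2\kappa_{\max}$, the support is recovered exactly with probability tending to one.*

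**Remark 1** Theorem 1 needs no continuity of the distribution, no lower bound on $\rho_{\min}$ or on the eigenvalues of $\mathbf R$, and no restriction on $m_N$. The conditions on $\rho_{\min}$ in Theorems 2 and 3 hold if $\rho_{\min}$ is bounded away from zero and $\ln f(N)/T\to0$.

**Remark 2** Let $T$ be of exact order $N^d$. The growth condition in Assumption 2(b) then reads $d>2/(s-2)$, which is the trade-off between moments and dimension in condition (C2) of Cai and Liu (2011). The bounds in expectation hold if $d>6/(s-2)$. If moments of every order are bounded, any $d>0$ is allowed.

**Remark 3** For Gaussian data $\kappa_{\max}=1$, so any $\delta>1$ gives the rate $m_Nc_p(N)/\sqrt T$. The choice $f(N)=N(N-1)/2$ gives this rate whenever Assumptions 1 and 2 hold with $\kappa_{\max}<2$. For Gaussian data and the boundary choice $f(N)=N-1$, Theorem 1 holds with $M_N=m_N+N^{\varepsilon}$ for every $\varepsilon\in(0,1)$.

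## 3 Limits to the spectral norm result

The following examples rule out three natural strengthenings of Theorem 1. Each has $\kappa_{\max}=1$ and $m_N\le2$.

**Proposition 1**

*(a) Let the data be Gaussian, let $N$ be even with $\ln N=o(T)$, and let $\mathbf R$ be block diagonal with $2\times2$ blocks of correlation $1/2$. Whatever the threshold,*

$$
\Pr\Big(\|\tilde{\mathbf R}-\mathbf R\|\ge\tfrac12\sqrt{\ln N/T}\Big)\to1 .
$$

*(b) Let the data be Gaussian with $\mathbf R=\mathbf I_N$, and let $1\le f(N)\le N$. There is a sequence $T=T(N)\ge N$ along which $\|\tilde{\mathbf R}-\mathbf R\|/\tau\to\infty$ in probability.*

*(c) Let the $y_{it}$ be independent standardised Student $t$ variables with $\nu>2$ degrees of freedom. Let $N=\lceil T^{\nu+1}\rceil$, and suppose that $f(N)\ge1$ and $\ln f(N)=o(T)$. Then $\Pr(\|\tilde{\mathbf R}-\mathbf R\|\ge1/2)\to1$.*

Part (a) shows that the rate $m_N/\sqrt T$ fails, both in probability and in expectation. Part (b) shows that $\delta>\kappa_{\max}$ cannot be relaxed to $\delta\ge\kappa_{\max}$ while keeping the rate $m_Nc_p(N)/\sqrt T$. Part (c) shows that finitely many moments together with $\ln f(N)/T\to0$ do not even ensure consistency.

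## 4 Concluding remarks

The spectral norm rate of the MT estimator follows from two facts: every sample correlation is within $C\ell$ of its population value, and every row has $O(M_N)$ false positives. Under Assumptions 1–3, both hold with probability tending to one by the same exponential inequality. Independence over time is used in that inequality, and serially dependent observations are not covered here.

## Appendix A Technical lemmas

Assumptions 1–3 are in force throughout this appendix. Put $y_{0t}=1$. Under Assumption 2(a), let $G_t$ be the whole sample space. Under Assumption 2(b), let $G_t=\{\max_i y_{it}^2\le1/\ell\}$. With $G=\bigcap_tG_t$, Markov's inequality gives

$$
\Pr(G^c)\le K\pi_N .
$$

Fix a number $a>0$ such that

$$
\theta\kappa_{\max}<a^2/2<\delta. \tag{A.1}
$$

### A.1 Statement of technical lemmas

**Lemma 1** *Fix an integer $k$ and numbers $b,v>0$. Let $W_t$ be a sum of at most $k$ terms $\pm y_{it}y_{jt}$, $0\le i,j\le N$, with the same indices and signs for every $t$. If $EW_t^2\le v$, then, uniformly over such sums,*

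$$
\Pr\big(\bar W-EW_t\ge b\ell,\ G\big)\le N^{-b^2/(2v)+o(1)} .
$$

**Lemma 2** *For all $i\neq j$, $E(\hat\rho_{ij}-\rho_{ij})^2\le C/T$. There is also an event $H\subset G$, with $\Pr(H^c)\le K\pi_N+O(N^{-2})$, on which*

$$
\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\le C\ell \tag{A.2}
$$

*and every false positive $(i,j)$ satisfies*

$$
|\overline{y_iy_j}|\ge a\ell. \tag{A.3}
$$

**Lemma 3** *Let $D_i$ be the number of false positives in row $i$. For some $C$,*

$$
\Pr\big(\max_iD_i>CM_N,\ H\big)\le N^{-2}.
$$

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Put $\lambda=b\ell/v$ and $\mu=EW_t$. We first check that

$$
E\big[|W_t|^3e^{\lambda|W_t|}I(G_t)\big]\le C .
$$

Under Assumption 2(a), this holds because $\lambda\to0$ and $|W_t|$ is at most $k$ times the largest of $2k$ squares $y_{it}^2$. Under Assumption 2(b), it holds because $\lambda|W_t|\le kb/v$ on $G_t$ and sixth moments are bounded.

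For every real $x$, we have $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and $1+x+x^2/2>0$. Using the first inequality on $G_t$ and the second off it,

$$
E\big[e^{\lambda W_t}I(G_t)\big]\le1+\lambda\mu+\tfrac12\lambda^2v+C\lambda^3\le\exp\big(\lambda\mu+\tfrac12\lambda^2v+C\lambda^3\big).
$$

By Markov's inequality and independence over $t$, the required probability is at most

$$
\exp\big\{T\big(-\lambda b\ell+\tfrac12\lambda^2v+C\lambda^3\big)\big\}=N^{-b^2/(2v)+O(\ell)},
$$

since $T\ell^2=\ln N$. ∎

**Proof of Lemma 2.** We have $\hat\sigma_{ij}=\hat\rho_{ij}\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}$, and a geometric mean lies between its two arguments. Hence

$$
|\hat\rho_{ij}-\hat\sigma_{ij}|\le|\hat\rho_{ij}|\max\big(|\hat\sigma_{ii}-1|,\,|\hat\sigma_{jj}-1|\big). \tag{A.4}
$$

Bounded fourth moments give $\operatorname{Var}(\overline{y_iy_j})\le C/T$ and $E\bar y_i^4\le C/T^2$. Thus $E(\hat\sigma_{ij}-\rho_{ij})^2\le C/T$, also when $i=j$. The first claim follows from (A.4) and $|\hat\rho_{ij}|\le1$.

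Let $v$ be a constant bounding all $E(y_{it}^2y_{jt}^2)$, $0\le i,j\le N$, and put $b^2=10v$. Let $H$ be the part of $G$ on which

$$
|\overline{y_iy_j}-E(y_{it}y_{jt})|\le b\ell\qquad\text{for all }0\le i,j\le N .
$$

Lemma 1 gives $\Pr(G\setminus H)\le2(N+1)^2N^{-5+o(1)}=O(N^{-2})$.

On $H$, $|\bar y_i\bar y_j|\le b^2\ell^2$, so $|\hat\sigma_{ij}-\rho_{ij}|\le2b\ell$. By (A.4), $|\hat\rho_{ij}-\rho_{ij}|\le4b\ell$, which is (A.2). If $\rho_{ij}=0$, inserting $|\hat\rho_{ij}|\le 4b\ell$ into (A.4) gives $|\hat\rho_{ij}-\overline{y_iy_j}|\le9b^2\ell^2$. A false positive therefore has $|\overline{y_iy_j}|>\tau-9b^2\ell^2\ge a\ell$, by (1) and (A.1). ∎

**Proof of Lemma 3.** By (A.1), we can fix an integer $k$ so large that

$$
\frac{k^2a^2}{2(k\kappa_{\max}+1)}>k\theta+3. \tag{A.5}
$$

Fix a row $i$, and suppress the index $t$. Say that $j$ and $h$ *clash* if $j=h$ or $|E(y_i^2y_jy_h)|>k^{-2}$. This relation is symmetric and non-random.

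*Each index clashes with few others.* Fix $j$, and let $\mathbf g=E(y_i^2y_j\,\mathbf y)$, where $\mathbf y=(y_1,\dots,y_N)'$. The row sums of $|\rho_{ij}|$ are at most $m_N$, so $\|\mathbf R\|\le m_N$. The Cauchy–Schwarz inequality gives

$$
\|\mathbf g\|^2=E(y_i^2y_j\,\mathbf g'\mathbf y)\le\big[E(y_i^4y_j^2)\big]^{1/2}(\mathbf g'\mathbf R\mathbf g)^{1/2}\le C\sqrt{m_N}\,\|\mathbf g\| .
$$

Thus $\|\mathbf g\|^2\le Cm_N$, and $j$ clashes with at most $\Delta=1+Ck^4m_N$ indices.

*Non-clashing indices are rarely all false positives.* Take $j_1,\dots,j_k$ with $\rho_{ij_r}=0$ for each $r$, no two of which clash. For any choice of signs, $W=y_i\sum_r\pm y_{j_r}$ has mean zero and $EW^2\le k\kappa_{\max}+1$. If $H$ occurs and all the $(i,j_r)$ are false positives, then (A.3) gives $\bar W\ge ka\ell$ for one of the $2^k$ choices of signs. By Lemma 1 and (A.5), this has probability at most $N^{-k\theta-3}$.

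*Counting.* Let $X$ be the number of ordered $k$-tuples of false positives in row $i$ with no clash. The preceding step gives $E[XI(H)]\le N^{k(1-\theta)-3}$. If $D_i>k\Delta+N^{1-\theta}$, such a tuple can be built one index at a time, with more than $N^{1-\theta}$ choices at each stage. In that case $X\ge N^{k(1-\theta)}$. By Markov's inequality,

$$
\Pr\big(D_i>k\Delta+N^{1-\theta},\ H\big)\le N^{-3}.
$$

Summing over $i$ completes the proof. ∎

## Appendix B Proofs of the main results

**Proof of Theorem 1.** Let $H'=H\cap\{\max_iD_i\le CM_N\}$. By Lemmas 2 and 3,

$$
\Pr(H'^c)\le K\pi_N+O(N^{-2})\to0 .
$$

Thresholding moves an entry by at most $\tau$, so for $i\ne j$,

$$
|\tilde\rho_{ij}-\rho_{ij}|\le|\hat\rho_{ij}-\rho_{ij}|+\tau. \tag{B.1}
$$

On $H'$, the right side is at most $C\tau$, by (A.2) and (1). Row $i$ of $\tilde{\mathbf R}-\mathbf R$ has at most $m_N+D_i$ non-zero entries. The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence, on $H'$,

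$$
\|\tilde{\mathbf R}-\mathbf R\|\le C\tau\,\big(m_N+\max_iD_i\big)\le CM_N\tau .
$$

This proves the bound in probability.

For the expectation, (B.1) and Lemma 2 give $E\|\tilde{\mathbf R}-\mathbf R\|_F^2\le CN^2\tau^2$. If $\pi_N=O(N^{-2})$, the Cauchy–Schwarz inequality yields

$$
E\big[\|\tilde{\mathbf R}-\mathbf R\|\,I(H'^c)\big]\le CN\tau\,\Pr(H'^c)^{1/2}=O(\tau). \qquad ∎
$$

**Proof of Theorem 2.** Write $\tilde{\mathbf R}-\mathbf R=\mathbf A+\mathbf B$, where $\mathbf A$ contains the entries with $\rho_{ij}\neq0$ and $\mathbf B$ contains the rest.

If a non-zero correlation is set to zero, then $|\hat\rho_{ij}|\le\tau\le|\rho_{ij}|/(1+\gamma)$, and so $|\rho_{ij}|\le(1+1/\gamma)|\hat\rho_{ij}-\rho_{ij}|$. Every off-diagonal entry of $\mathbf A$ is therefore at most $(1+1/\gamma)|\hat\rho_{ij}-\rho_{ij}|$ in absolute value. Lemma 2 gives $E\|\mathbf A\|_F^2\le Cm_NN/T$.

If $\rho_{ij}=0$, then (A.3), Lemma 1 and (A.1) give

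$$
\Pr(\tilde\rho_{ij}\ne0,\ H)\le2N^{-a^2/(2\kappa_{\max})+o(1)}\le N^{-\theta}/\ln N. \tag{B.2}
$$

Together with (A.2), this yields $E[\|\mathbf B\|_F^2I(H)]\le CN^{2-\theta}/T$. Since $\Pr(H^c)\to0$, the bound in probability follows.

Finally, $E\|\mathbf B\|_F^2\le CN^2/T$ by Lemma 2. If $\pi_N=O(N^{-2})$, the Cauchy–Schwarz inequality gives $E[\|\mathbf B\|_FI(H^c)]=O(T^{-1/2})$, which proves the bound in expectation. ∎

**Proof of Theorem 3.** On $H$, each non-zero off-diagonal correlation has $|\hat\rho_{ij}|\ge\rho_{\min}-C\ell>\tau$ and is retained. The claim about the proportion of false positives follows from (B.2) and Markov's inequality. If $\delta>2\kappa_{\max}$, take $\theta=2$ and sum (B.2) over all pairs. ∎

**Proof of Proposition 1.**

(a) Within a block, decompose the centred second series along the centred first series and its orthogonal complement. This gives

$$
\frac{\hat\rho}{\sqrt{1-\hat\rho^2}}=\frac{U/\sqrt3+Z}{V},
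$$

where $U^2\sim\chi^2_{T-1}$, $V^2\sim\chi^2_{T-2}$ and $Z\sim N(0,1)$ are independent, with $U,V>0$. The event $\{U\ge\sqrt T\ge V,\ Z\ge\sqrt{\ln N}\}$ has probability $N^{-1/2+o(1)}$. With probability tending to one, it occurs in at least one of the $N/2$ independent blocks.

In that block the displayed ratio is at least $1/\sqrt3+\ell$. The function $x/\sqrt{1+x^2}$ is increasing, and at $x=1/\sqrt3$ it has value $1/2$ and derivative greater than $1/2$. Hence $\hat\rho\ge1/2+\ell/2$. Whether this entry is retained or set to zero, its error is at least $\ell/2$. The spectral norm is at least the absolute value of any entry.

(b) For fixed $N$ and $T\to\infty$, the multivariate central limit theorem shows that the $\sqrt T\hat\rho_{ij}$, $i<j$, converge jointly to independent standard normals. The finitely many rejection indicators therefore converge in total variation to independent Bernoulli variables with mean $p/f(N)\ge p/N$. Choose $T(N)\ge N$ so that the total variation distance is at most $1/N$.

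In the Bernoulli model, count the rejections of each row $i\le N/2$ in the columns $j>N/2$. These counts are independent. Each stochastically dominates a binomial variable that converges to a Poisson variable with mean $p/2$. Their maximum therefore tends to infinity in probability, and so does $\max_iD_i$. Bounding the spectral norm below by the Euclidean norm of a row gives $\|\tilde{\mathbf R}-\mathbf R\|\ge\tau\sqrt{\max_iD_i}$.

(c) The events

$$
A_i=\Big\{y_{i1}\ge T,\ \sum_{t\ge2}y_{it}^2\le2T\Big\}
$$

are independent. Each has probability at least $cT^{-\nu}$, by the tail of the $t$ distribution and Markov's inequality. Since $NT^{-\nu}\to\infty$, at least two of them, say $A_i$ and $A_j$, occur with probability tending to one.

On $A_i$, the vector $(y_{i1},\dots,y_{iT})'/y_{i1}$ is within $\sqrt{2/T}$ of the first coordinate vector $\mathbf e_1$. Centring is an orthogonal projection and moves $\mathbf e_1$ by $T^{-1/2}$, so the centred vector is within $3/\sqrt T$ of $\mathbf e_1$. The same holds for $j$. Thus $\hat\rho_{ij}=1-o(1)$. Since $\tau\to0$, this entry is retained, although $\rho_{ij}=0$. ∎
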